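# One Interpretable Feature with Nearly Maximum Testing Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean embedding and smooth characteristic function tests explain a difference between two distributions through a few learned features. We study how much of the difference one feature can capture. If $P-Q$ is a signed combination of $K$ Gaussians with a common covariance, we prove that one frequency, or one Gaussian test location, captures a fraction $K^{-O(\log K)}$ of the total variation distance. The bound holds in every dimension, with no condition on the means or weights. Earlier comparisons for general $K$ lose at least an exponential factor.

Because the loss is quasi-polynomial, the result extends to nonparametric generative models with few latent dimensions, where one feature captures $\varepsilon^{1+o(1)}$ of a distance $\varepsilon$. A related argument shows that every tensor of order $d$ and rank $K$ has correlation $(dK)^{-O(\log K)}$ with a complex rank-one tensor. This gives a product feature for mixtures of arbitrary product distributions. For Gaussian location mixtures, we learn one frequency in time linear in the sample size $n$, and the resulting test attains the minimax separation rate $\sqrt{d/n}$.

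## 1 Introduction

We ask whether a single simple feature can distinguish two high-dimensional distributions nearly as well as an arbitrary function. Chwialkowski et al. (2015) compared distributions at random spatial or frequency locations, and showed that a difference is almost surely visible there. Jitkrittum et al. (2016) proposed to learn the locations by maximizing a power criterion. They proved that the empirical criterion converges uniformly. On text and images, they found that one learned location could compete with the quadratic-time maximum mean discrepancy (MMD) test.

Uniform convergence compares the learned feature with the best feature in its class, as does the later analysis of Zenati and Gretton (2026). It does not say whether that best feature is any good. Minimax guarantees for fast kernel tests, such as those of Choi and Kim (2024) and Chatalic et al. (2025), generally use many features, and measure separation in MMD or in $L^2$. The benchmark for an arbitrary bounded feature is total variation.

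For Gaussian mixtures, Fraiman et al. (2024) showed that finitely many projections decide equality. Davies et al. (2021) bounded total variation from below using characteristic functions, for two components. The closest result for general $K$ is due to Doss et al. (2023), who compare Hellinger distance with moment tensors in any dimension. Their comparison implies that some projection retains a fixed fraction of the distance. It requires bounded means, however, and its constants are at least exponential in $K$. Recent work of Jung and Gao (2026) and Lee and Ma (2026) compares divergences between mixtures with one another, and does not concern individual features.

Our first contribution, in Sec. 3, is a dimension-free inequality with an explicit quasi-polynomial constant. For every signed combination $g$ of $K$ Gaussians with a common covariance,

$$\|g\|_1\le 32\,K^{\frac32+\frac14\log_2K}\,\sup_v|\hat g(v)|.$$

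The proof uses neither moments nor clustering. It rests on a principle that bounds the Gaussian integral of a low-rank function by its weighted maximum, even when its terms cancel. The small constant lets us pass to nonparametric latent variable models by approximation.

Our second contribution treats mixtures of product distributions with unrestricted marginals. We show that the MMD witness function can be replaced by one product of univariate functions, at a quasi-polynomial cost. Our third contribution is a one-frequency test that runs in linear time and attains the minimax rate. In Sec. 4, we give examples showing that optimizing the feature is essential, and marking the limits of our bounds.

## 2 ME and SCF tests with one feature

Let $P,Q$ be distributions on $\mathbb R^d$. We write $g:=P-Q$ and $\varepsilon:=\mathrm{TV}(P,Q)=\frac12\|g\|_1$, and we identify measures with their densities when these exist. A *feature* is a function $f:\mathbb R^d\to\mathbb C$ with $|f|\le1$. For independent $x_i\sim P$ and $y_i\sim Q$, put $z_i:=f(x_i)-f(y_i)\in\mathbb C=\mathbb R^2$.

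Let $\mu$ and $\Sigma$ be the mean and covariance of $z_i$. The power criterion of Jitkrittum et al. is $\lambda_n=n\mu^\top\Sigma^{-1}\mu$, with only one coordinate used for a real feature. Since $\operatorname{tr}\Sigma\le2$, we have $\lambda_n\ge n|\mu|^2/2$. The largest value of $|\mu|$ over all features is $\|g\|_1$.

**SCF test** The smooth characteristic function (SCF) test uses a frequency $v$. We consider

$$\mathsf S(g):=\sup_{v\in\mathbb R^d}|\hat g(v)|,\qquad \hat g(v):=\int e^{iv^\top x}\,dg(x).$$

**ME test** The mean embedding (ME) test uses a Gaussian kernel centred at a location. We consider

$$\mathsf M(g):=\sup_{\theta\in\mathbb R^d\setminus\{0\},\,b\in\mathbb R}\Big|\int e^{-(\theta^\top x-b)^2}\,dg(x)\Big|.$$

These features are bounded pointwise limits of those of Jitkrittum et al. For SCF, the Gaussian window becomes infinitely wide. For ME, the matrix in their full Gaussian kernel class tends to rank one. Lower bounds on $\mathsf S$ and $\mathsf M$ therefore also hold for the supremum of $|\mu|$ over their classes.

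**Calibration** Given $n$ pairs that were not used to choose $f$, we compute the uncentred Hotelling statistic

$$\hat\lambda_n:=n\,\bar z^\top\Big(\frac1n\sum_{i=1}^n z_iz_i^\top\Big)^{+}\bar z,\qquad\text{and reject if }\hat\lambda_n>2/\alpha.\tag{1}$$

Here $+$ denotes the pseudoinverse. This test has level $\alpha$ for every $n$ (Sec. E).

Throughout, $Z\sim\mathcal N(0,I_d)$ has density $\phi$, and $|\cdot|$ is the Euclidean norm. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 3 Lower bounds on the best feature, power of the learned test

Define

$$C_K:=\prod_{r=1,2,4,8,\ldots}\binom{K+r-1}{r}^{1/(2r)}\ \le\ 32\,K^{\frac32+\frac14\log_2K}.\tag{2}$$

For example, $C_2\approx3.3$ and $C_{10}\approx130$.

**Theorem 1 (One feature captures total variation).** *Let $g=\sum_{l=1}^Ka_l\,\mathcal N(u_l,\Gamma)$, where $a_l\in\mathbb R$, $u_l\in\mathbb R^d$ and $\Gamma\succ0$ are arbitrary. Then*

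$$\mathsf S(g)\ge\frac{\|g\|_1}{C_K},\qquad\qquad \mathsf M(g)\ge\frac{\|g\|_1}{5K^2C_K}.$$

The assumption concerns only $P-Q$, so the two distributions may share an arbitrary background. For the best frequency, the theorem gives $\lambda_n\ge2n\varepsilon^2/C_K^2$.

The main step is more general. An *exponential polynomial* is a finite sum of terms $p(x)e^{w^\top x}$, with $p$ a complex polynomial and $w\in\mathbb C^d$. We say that such a function $F$ has *rank at most $K$* if

$$F(x+y)=\sum_{l=1}^KA_l(x)B_l(y)$$

for some exponential polynomials $A_l,B_l$. A sum of $K$ exponentials has rank at most $K$.

**Proposition 2 (Dimension-free Laplace principle).** *If $F$ has rank at most $K$, then*

$$\mathbb E|F(Z)|\le C_K\sup_{x\in\mathbb R^d}|F(x)|e^{-|x|^2/2}
\qquad\text{and}\qquad
\|F\phi\|_1\le C_K\,\mathsf S(F\phi).$$

*In both inequalities, $C_K$ may be replaced by $\sqrt2\,K^{\frac32+\frac12\log_2d}$.*

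*Proof (sketch).* The function $F$ is the diagonal of the rank-$K$ kernel $F((x+y)/2)$. Comparing the trace norm of this kernel with its Hilbert–Schmidt norm doubles the exponent of integration, and halves the variance, at a cost of $\sqrt K$. We repeat this for $F^2,F^4,\ldots$, whose ranks are the binomial coefficients in (2). At exponent two, Plancherel's identity moves the argument to the frequency domain at no cost. Sec. B gives full proofs of Proposition 2 and Theorem 1. ∎

Mean-field bounds such as those of Chatterjee and Dembo (2016) also compare an integral with a maximum. They control the gradient of the logarithm of a positive integrand, whereas $F$ may vanish and change sign. Our bound on the rank of powers is the standard one for entrywise powers of a matrix; see Alon (2009).

**Latent variable models** Let $M,\rho\ge1$ be integers and let $R>0$. An *$(M,\rho,R)$-model* is the law of $G_I(T)+Z$, subject to two conditions.

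- The pair $(I,T)\in\{1,\ldots,M\}\times\mathbb R^\rho$ is independent of $Z$ and satisfies $\mathbb Ee^{\|T\|_\infty/R}\le2$. Its law is otherwise arbitrary.
- Each $G_i:\mathbb R^\rho\to\mathbb R^d$ extends holomorphically to a neighbourhood of the tube $\{\|\operatorname{Im}\zeta\|_\infty\le2\}$, and $|\operatorname{Im}G_i|\le R$ on the tube.

This class includes piecewise affine decoders with Gaussian noise, and mixtures of factor analyzers. After rescaling, it also includes all four toy problems of Jitkrittum et al., two of which have unequal covariances.

**Theorem 3 (Nonparametric models).** *Let $P\ne Q$ be $(M,\rho,R)$-models in any dimension $d$, and put $\Lambda:=2+\rho+R+\ln(M/\varepsilon)$. Then*

$$\min\{\mathsf S(g),\mathsf M(g)\}\ \ge\ \varepsilon\,\exp\!\big(-c\,(\ln M+\rho\ln\Lambda)^2\big).$$

*Proof (sketch).* Interpolation in the latent space approximates $g$ by $2MN^{2\rho}$ signed Gaussians, with an error that decays exponentially in $N$. This decay is faster than the growth of the constant in Theorem 1. The full proof is in Sec. C. ∎

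For fixed $M,\rho,R$, the loss is $\exp(O((\ln\ln\frac1\varepsilon)^2))=\varepsilon^{-o(1)}$, uniformly in $d$. With a constant exponential in $K$, this argument would give nothing.

**Product mixtures** We next remove the Gaussian assumption, and take MMD as the benchmark. A *flattening* of a tensor is the matrix obtained by dividing its factors into two groups.

**Theorem 4 (One product feature).** *Let $H_1,\ldots,H_d$ be complex Hilbert spaces, and let every flattening of $T\in H_1\otimes\cdots\otimes H_d$ have rank at most $K$. Then there are unit vectors $f_j\in H_j$ such that*

$$|\langle T,f_1\otimes\cdots\otimes f_d\rangle|\ \ge\ \frac{\|T\|}{2K^{3\ln(2dK)}}.$$

*In particular, let $k=\prod_jk_j$ be a measurable product kernel with $k_j(t,t)\le1$, and let $P-Q$ be a signed combination of $K$ product distributions. Then some feature $f(x)=\prod_jf_j(x_j)$, with each $f_j$ of unit norm in the complexified RKHS of $k_j$, satisfies*

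$$|\mathbb E_Pf-\mathbb E_Qf|\ \ge\ \frac{\mathrm{MMD}_k(P,Q)}{2K^{3\ln(2dK)}}.$$

*Proof (sketch).* We symmetrize groups of factors in many copies of $T$. The cost of doubling the groups is controlled by the gain from splitting them. A random sequence of doublings and splittings makes the groups large at a small total cost, and large symmetric groups behave like product vectors. The full proof is in Sec. D. ∎

Such a feature can be inspected one coordinate at a time. The usual bound on the rank-one approximation ratio gives only $K^{-(d-1)/2}$, and this is nearly sharp for general $K\times\cdots\times K$ tensors (Kozhasov and Tonelli-Cueto, 2022). For real tensors of rank two, Eisenmann and Uschmajew (2023) obtained the constant $e^{-1/2}$. We know of no earlier bound that is subexponential in both the order and the rank.

**Learning the feature** Suppose that we observe $4n$ points from each distribution.

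**Theorem 5 (Power of the learned test).** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are constants $c_0,c_0'>0$, depending only on $\alpha$ and $\beta$, such that the following hold.*

*(a) There is a level-$\alpha$ ME test with one learned feature that has power at least $1-\beta$ for all $P,Q$ with $\mathsf M(g)\ge c_0\sqrt{d/n}$.*

*(b) Let $P,Q$ be Gaussian mixtures with identity covariance and at most $K$ components in total. The one-frequency SCF test of Sec. A has level $\alpha$ and runs in time $O(nd^2)+(2K)^{O(K)}nd$. Its power is at least $1-\beta$ whenever*

$$\varepsilon\ge c_0K^2C_K\sqrt{d/n}.$$

*(c) For $K\ge3$, no level-$\alpha$ test has power $1-\beta$ against all pairs as in (b) with $\varepsilon\ge c_0'\min\{1,\sqrt{d/n}\}$.*

*Proof (sketch).* Part (a) follows from a VC bound, and part (c) from a second moment calculation. For (b), random search finds the component of a good frequency that lies in the principal subspace. One gradient step supplies the rest. The full proof is in Sec. E. ∎

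With Theorem 1, part (a) gives the rate $K^{O(\log K)}\sqrt{d/n}$ for an unknown common covariance and an arbitrary background. With Theorem 3, it gives the rate $\sqrt{d/n}\,e^{O((\ln\ln n)^2)}$ for fixed $M,\rho,R$. We do not claim that the optimization in (a) is efficient, or that gradient ascent solves it.

## 4 Examples

**1. Optimized vs. random frequencies** Let $m=K-1\ge1$ and

$$g(x)=2^{1-m}\sum_{l=0}^m(-1)^l\binom ml\phi(x-l\pi e_1).$$

This is a difference of two mixtures, and $|\hat g(v)|=2|\sin(\pi v_1/2)|^me^{-|v|^2/2}$. Hence $\mathsf S(g)\ge2e^{-1/2}$ in every dimension.

Now draw $v$ from any rotation-invariant law. For $\theta$ uniform on the sphere, $\mathbb E\theta_1^{2m}\le(m/d)^m$. Also $r^{2m}e^{-r^2}\le(m/e)^m$ for all $r$. Therefore

$$\mathbb E|\hat g(v)|^2\le4(\pi^2/4)^m(m/d)^m(m/e)^m\le4(m^2/d)^m.$$

By Bochner's theorem, this also bounds the squared MMD for every continuous radial kernel with $k(x,x)=1$, whatever its bandwidth. The supremum in Theorem 1 cannot be replaced by an isotropic average.

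**2. The constant must grow with $K$** The Laplacian $g=(|x|^2-d)\phi$ is an $L^1$ limit of finite differences of $K=2d+1$ Gaussians. It has $\|g\|_1=\mathbb E|\chi_d^2-d|\ge c\sqrt d$ and $\mathsf S(g)=2/e$. The best constant in the first inequality of Theorem 1 is therefore at least $c\sqrt K$.

**3. No polynomial bound in the rank** Let $d=m^2$ and $F(x)=\det x$, for $x\in\mathbb R^{m\times m}$. Expanding $\det(x+y)$ in complementary minors shows that $F$ has rank at most $K=4^m$.

By Gram–Schmidt, $\|F\phi\|_1=\prod_{j=1}^m\mathbb E\chi_j\ge(2/\pi)^{m/2}\sqrt{m!}$. Since $F$ is affine in each entry, the Fourier transform of $F\phi$ is $i^m\det(v)e^{-|v|^2/2}$. Maximizing over the singular values of $v$ gives $\mathsf S(F\phi)=e^{-m/2}$. Thus

$$\frac{\|F\phi\|_1}{\mathsf S(F\phi)}\ge\sqrt{m!}=K^{(\frac14-o(1))\log_2\log_2K}=K^{(\frac18-o(1))\log_2d}.$$

The constant in Proposition 2 cannot be polynomial. On this family, its dimension-dependent form is sharp up to a constant factor in the exponent.

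Likewise, the determinant as a tensor of order $m$ has flattening ranks at most $2^m$ and norm $\sqrt{m!}$. Its value on unit vectors is at most one, by Hadamard's inequality. So the loss in the tensor inequality of Theorem 4 cannot be polynomial in $dK$. These examples leave gaps, and we do not determine the exact growth of the best constants.

**4. Unrestricted covariances** Let $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(0,(1+d^{-1/2})I_d)$. The central limit theorem for $|x|^2$ shows that $\varepsilon$ stays bounded away from zero, while direct calculation gives $\mathsf S(g)\le d^{-1/2}$. A dimension-free bound for $\mathsf S$ therefore needs some restriction on the covariances.

---

# Supplementary Material

## A Algorithm

The input consists of $K,\alpha,\beta$ and the two samples, divided into four folds of $n$ pairs. The first step is the usual spectral reduction for mixtures (Vempala and Wang, 2004; Doss et al., 2023).

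1. Stack the $2n$ points of fold 1 as the rows of a matrix. Let $W$ be the span of its top $\min(K,d)$ right singular vectors. Write $x^\perp$ for the projection of $x$ onto $W^\perp$.

2. Draw $L:=\lceil5K(8K^2)^K\ln(10/\beta)\rceil$ independent points $\xi$, uniformly from the ball of radius $2K$ in $W$.

3. Let $h(x):=x^\perp\mathbf 1\{|x^\perp|\le\sqrt{nd}\}$. For each $\xi$, compute on fold 2
$$\hat B:=\frac1n\sum_{j=1}^n\Big(h(x_j)e^{i\xi^\top x_j}-h(y_j)e^{i\xi^\top y_j}\Big).$$
Let $\nu$ be the unit vector along the longer of $\operatorname{Re}\hat B$ and $\operatorname{Im}\hat B$, with $\nu=0$ if $\hat B=0$. Keep $\xi$ and $\xi+\nu$ as candidates.

4. On fold 3, choose the candidate $\hat v$ at which the empirical characteristic functions differ most in modulus.

5. On fold 4, run test (1) with $f(x)=e^{i\hat v^\top x}$.

Step 1 costs $O(nd^2)$, and the other steps cost $O(Lnd)$.

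## B Proof of Proposition 2 and Theorem 1

### B.1 Notation

For $r\ge1$, define

$$\|F\|_{(r)}^r:=\mathbb E|F(Z/\sqrt r)|^r=\Big(\frac r{2\pi}\Big)^{d/2}\int\big|F(x)e^{-|x|^2/2}\big|^r\,dx,$$

and let $\|F\|_{(\infty)}:=\sup_x|F(x)|e^{-|x|^2/2}$. The function $Fe^{-|x|^2/2}$ is continuous, bounded and integrable. Hence $\|F\|_{(r)}\to\|F\|_{(\infty)}$ as $r\to\infty$.

### B.2 Doubling the exponent

**Lemma 6.** *If $F$ has rank at most $K$ and $r$ is a positive integer, then*

$$\|F\|_{(r)}\le\binom{K+r-1}r^{1/(2r)}\|F\|_{(2r)}\le\sqrt K\,\|F\|_{(2r)}.$$

*Proof.* First let $r=1$. The singular value decomposition gives

$$F\Big(\frac{x+y}2\Big)=\sum_{l}s_l\,e_l(x)e'_l(y),$$

with at most $K$ terms, $s_l\ge0$, and both $(e_l)$ and $(e_l')$ orthonormal in $L^2(\phi)$. The decomposition takes place in finite-dimensional spaces of continuous functions, so it holds at every $(x,y)$. Set $x=y=Z$ and apply Cauchy–Schwarz twice. With $Z'$ an independent copy of $Z$,

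$$\mathbb E|F(Z)|\le\sum_ls_l\le\sqrt K\Big(\sum_ls_l^2\Big)^{1/2}
=\sqrt K\Big(\mathbb E\Big|F\Big(\frac{Z+Z'}2\Big)\Big|^2\Big)^{1/2}=\sqrt K\,\|F\|_{(2)}.$$

For general $r$, put $H(x):=F(x/\sqrt r)^r$. The multinomial expansion of $(\sum_lA_lB_l)^r$ shows that $H$ has rank at most $\binom{K+r-1}r\le K^r$. Moreover $\|H\|_{(1)}=\|F\|_{(r)}^r$ and $\|H\|_{(2)}=\|F\|_{(2r)}^r$. Apply the first case to $H$. ∎

### B.3 Proof of Proposition 2

Apply Lemma 6 for $r=1,2,4,\ldots$ and pass to the limit. This gives the first inequality.

For the second, define the exponential polynomial $F^\#(v):=\mathbb EF(Z+iv)$. Shifting the contour shows that $F\phi$ has Fourier transform $F^\#(v)e^{-|v|^2/2}$. In particular, $\mathsf S(F\phi)=\|F^\#\|_{(\infty)}$. The identity defining the rank extends to complex arguments, so

$$F^\#(v+v')=\sum_lA_l^\#(v)B_l(iv').$$

Thus $F^\#$ has rank at most $K$. By Plancherel's identity,

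$$\|F^\#\|_{(2)}^2=\pi^{-d/2}(2\pi)^d\int|F\phi|^2=\|F\|_{(2)}^2.\tag{3}$$

Apply Lemma 6 to $F$ for $r=1$, use (3), and then apply it to $F^\#$ for $r=2,4,\ldots$. The result is $\|F\|_{(1)}\le C_K\|F^\#\|_{(\infty)}$.

For the dimension-dependent constant, stop at the power of two $r$ with $d<r\le2d$. The cost so far is at most $K^{(1+\log_2d)/2}$. For $H=F$ or $H=F^\#$, Lemma 6 and the definition of the norms give

$$\|H\|_{(r)}^{2r}\le K^r\|H\|_{(2r)}^{2r}\le K^r2^{d/2}\|H\|_{(r)}^r\|H\|_{(\infty)}^r.$$

Hence $\|H\|_{(r)}\le\sqrt2K\|H\|_{(\infty)}$, as required.

It remains to check the estimate in (2). Put $s=\log_2K$. For $r\le K$, the binomial coefficient is at most $(2eK/r)^r$. These factors contribute to $\log_2C_K$ at most

$$\frac12\sum_{j=0}^{\lfloor s\rfloor}\big(s-j+\log_2(2e)\big)\le\tfrac14(s+\tfrac12)^2+1.23(s+1).$$

For $r>K$, the binomial coefficient is at most $(2er/K)^K$. Since $\log_2(2et)/(2t)$ decreases for $t\ge1$, these factors contribute at most $\sum_{j\ge0}2^{-j-1}(j+\log_2(2e))<3.45$. In total, $\log_2C_K\le s^2/4+3s/2+5$. ∎

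### B.4 Size of the best frequency

**Lemma 7.** *If $g=\sum_{l=1}^Ka_l\mathcal N(u_l,I_d)\ne0$, then every maximizer $v^*$ of $|\hat g|$ satisfies $|v^*|\le1.2K$.*

*Proof.* A maximizer exists because $\hat g$ is continuous and vanishes at infinity. Put $\psi(t):=\sum_la_le^{itu_l^\top v^*}$, and write

$$\prod_{l=1}^K\big(\zeta-e^{iu_l^\top v^*/K}\big)=\sum_{j=0}^Kq_j\zeta^j.$$

Then $q_K=1$, $\sum_j|q_j|\le2^K$ and $\sum_jq_j\psi(j/K)=0$. Maximality gives $|\psi(t)|\le|\psi(1)|e^{-(1-t^2)|v^*|^2/2}$. Therefore

$$|\psi(1)|\le2^K\max_{j<K}|\psi(j/K)|\le2^Ke^{-|v^*|^2/(2K)}|\psi(1)|.$$

Since $\psi(1)\ne0$, we obtain $|v^*|\le K\sqrt{2\ln2}$. ∎

### B.5 Proof of Theorem 1

The quantities $\|g\|_1$, $\mathsf S(g)$ and $\mathsf M(g)$ are invariant under invertible affine maps. We may thus assume $\Gamma=I_d$ and $g\ne0$. Then $g=F\phi$ with $F(x)=\sum_la_le^{u_l^\top x-|u_l|^2/2}$, and Proposition 2 gives the bound on $\mathsf S$.

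For $\mathsf M$, write $v^*=t\theta$ with $|\theta|=1$ and $0\le t\le1.2K$. Let $g_1$ be the image of $g$ under $x\mapsto\theta^\top x$, convolved with $\mathcal N(0,K^{-2})$. Then

$$\|g_1\|_1\ge|\hat g_1(t)|\ge e^{-0.72}\,\mathsf S(g).$$

The function $g_1$ is a combination of $K$ univariate Gaussians with variance $\sigma^2=1+K^{-2}\le2$. Lemma 6 with $r=d=1$, after rescaling by $\sigma$, gives

$$\|g_1\|_1^2\le K\sqrt{4\pi}\,\sigma\,\|g_1\|_2^2\le K\sqrt{8\pi}\,\|g_1\|_1\|g_1\|_\infty.$$

Finally, $\int e^{-K^2(\theta^\top x-b)^2/2}\,dg(x)=\sqrt{2\pi}\,g_1(b)/K$. Hence

$$\mathsf M(g)\ge\frac{\sqrt{2\pi}}K\|g_1\|_\infty\ge\frac{e^{-0.72}}{2K^2}\,\mathsf S(g)\ge\frac{\mathsf S(g)}{5K^2}.\qquad∎$$

## C Proof of Theorem 3

### C.1 Approximation on one cube

Fix one map $G=G_i$. Let $\omega$ be the Chebyshev polynomial of degree $N$. It satisfies $|\omega|\le1$ on $[-1,1]$. Its leading coefficient is $2^{N-1}$ and its zeros lie in $[-1,1]$, so $|\omega(\zeta)|\ge2^{N-1}$ when $|\zeta|=2$.

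For $t\in[-1,1]^\rho$, define

$$\Psi_t(x):=\oint_{|\zeta_1|=\cdots=|\zeta_\rho|=2}\phi(x-G(\zeta))\prod_{j=1}^\rho\Big(1-\frac{\omega(t_j)}{\omega(\zeta_j)}\Big)\frac{d\zeta_j}{2\pi i(\zeta_j-t_j)}.$$

This is Hermite's formula for Lagrange interpolation. By the residue theorem, $\Psi_t$ is a real linear combination of the $N^\rho$ densities $\phi(\cdot-G(s))$, where each coordinate of $s$ is a zero of $\omega$. These densities do not depend on $t$.

Without the factors in parentheses, the integral equals $\phi(x-G(t))$ by Cauchy's formula. For $w\in\mathbb C^d$, we have $\int|\phi(x-w)|\,dx=e^{|\operatorname{Im}w|^2/2}$. Since $|\zeta_j-t_j|\ge1$, it follows that

$$\|\phi(\cdot-G(t))-\Psi_t\|_1\le2^\rho e^{R^2/2}\big[(1+2^{1-N})^\rho-1\big]\le2\cdot4^\rho e^{R^2/2}2^{-N}.$$

The same estimate holds on every real translate of the cube.

### C.2 Choice of degree

Divide $[-N,N]^\rho$ into $N^\rho$ cubes of side two. The latent variable falls outside their union with probability at most $2e^{-N/R}$. Discard this event, and average the interpolants over $(I,T)$ for both $P$ and $Q$. We obtain a signed combination $\tilde g$ of $K=2MN^{2\rho}$ Gaussians with

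$$\|g-\tilde g\|_1\le\eta:=4^{\rho+1}e^{R^2/2}2^{-N}+4e^{-N/R}\le e^{c\Lambda^2-N/\Lambda}.$$

Put $D:=5K^2C_K$. By (2), $\ln D\le c\ln^2K$. For $N\ge3$, this gives $\ln(2D/\varepsilon)\le c\Lambda^2\ln^2N$. Choose $N=\lceil c_1\Lambda^4\rceil$, with $c_1$ a sufficiently large absolute constant. Then $\eta\le\varepsilon/(2D)$.

Both $\mathsf S$ and $\mathsf M$ are 1-Lipschitz with respect to $\|\cdot\|_1$. Applying Theorem 1 to $\tilde g$, we get

$$\min\{\mathsf S(g),\mathsf M(g)\}\ge\frac{2\varepsilon-\eta}D-\eta\ge\frac\varepsilon D.$$

Our choice of $N$ gives $\ln D\le c(\ln M+\rho\ln\Lambda)^2$. ∎

## D Proof of Theorem 4

### D.1 Notation

The cases $d=1$, $K=1$ and $T=0$ are immediate, so assume $d,K\ge2$ and $\|T\|=1$. Replacing each $H_j$ by the range of the flattening that isolates it, we may assume $\dim H_j\le K$. Let $\sigma>0$ be the maximum of $|\langle T,\bigotimes_jf_j\rangle|$ over unit vectors.

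A *configuration* $\mathcal P$ consists of an integer $N\ge1$ and $d$ partitions $\mathcal P_1,\ldots,\mathcal P_d$ of $[N]$. Index the factors of $T^{\otimes N}$ by $[d]\times[N]$. Let $G_{\mathcal P}$ be the group that, separately for each $j$, permutes the copies of $H_j$ within the blocks of $\mathcal P_j$. The average $\Pi_{\mathcal P}$ over this group is an orthogonal projection. Define

$$T_{\mathcal P}:=\Pi_{\mathcal P}T^{\otimes N},\qquad
b(\mathcal P):=-\frac1N\ln\|T_{\mathcal P}\|^2,\qquad
w(\mathcal P):=\frac1N\sum_{j=1}^d\sum_{B\in\mathcal P_j}\sqrt{|B|}.$$

The group fixes every vector $(\bigotimes_jf_j)^{\otimes N}$. Hence $\|T_{\mathcal P}\|\ge\sigma^N$, and $b(\mathcal P)$ is finite.

### D.2 Bound for large blocks

**Lemma 8.** *Every configuration satisfies $-\ln\sigma^2\le b(\mathcal P)+2\sqrt K\,w(\mathcal P)$.*

*Proof.* Apply Lemma 11(i) to every block, using independent uniform unit vectors $f_{j,B}\in H_j$. Let $B_j(a)$ be the block of $\mathcal P_j$ that contains $a$. Then

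$$\|T_{\mathcal P}\|^2=\prod_{j,B}\binom{|B|+\dim H_j-1}{|B|}\cdot\mathbb E\prod_{a=1}^N\Big|\Big\langle T,\bigotimes_jf_{j,B_j(a)}\Big\rangle\Big|^2.$$

The expectation is at most $\sigma^{2N}$. Since $\ln(1+x)\le\sqrt x$, we also have

$$\binom{r+K}r\le(1+K/r)^r(1+r/K)^K\le e^{2\sqrt{Kr}}.$$

Take logarithms and divide by $N$. ∎

### D.3 Doubling and splitting

The *doubling* $\mathcal P^+$ is the configuration on $[2N]$ whose blocks are $B\cup(B+N)$. For $S\subseteq[d]\times[N]$, the *splitting* $\mathcal P|S$ divides each block of each $\mathcal P_j$ into its parts inside and outside $S$, discarding empty parts. Let $\mathcal P^-$ be a splitting that maximizes $\|T_{\mathcal P|S}\|$. By the definition of $w$ and concavity of the square root,

$$w(\mathcal P^+)=w(\mathcal P)/\sqrt2,\qquad w(\mathcal P^-)\le\sqrt2\,w(\mathcal P).\tag{4}$$

**Lemma 9.** *Every configuration satisfies $2b(\mathcal P^+)+b(\mathcal P^-)\le3b(\mathcal P)+\ln K$.*

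*Proof.* Let $M_S$ be the flattening of $T_{\mathcal P}$ across $S$, and let $\|M_S\|_p$ be its Schatten norm. Thus $\|M_S\|_2=\|T_{\mathcal P}\|$.

We first bound $\|M_S\|_1$. The group $G_{\mathcal P|S}$ is the stabilizer of $S$ in $G_{\mathcal P}$. For $\pi$ uniform in $G_{\mathcal P}$, it follows that

$$T_{\mathcal P}=\Pi_{\mathcal P|S}\,\mathbb E_\pi\,\pi T^{\otimes N}=\mathbb E_\pi\,\pi\,T_{\mathcal P|\pi^{-1}S}.$$

For any $S'$, the tensor $T^{\otimes N}$ has rank at most $K^N$ across $S'$. The projection $\Pi_{\mathcal P|S'}$ acts separately on the two sides, so $T_{\mathcal P|S'}$ has the same property. Each tensor in the last average therefore has rank at most $K^N$ across $S$, and norm at most $\|T_{\mathcal P^-}\|$. By the triangle inequality,

$$\|M_S\|_1\le K^{N/2}\|T_{\mathcal P^-}\|.$$

Hölder's inequality for the singular values now gives, for every $S$,

$$\|M_S\|_4^4\ge\frac{\|M_S\|_2^6}{\|M_S\|_1^2}\ge\frac{\|T_{\mathcal P}\|^6}{K^N\|T_{\mathcal P^-}\|^2}.\tag{5}$$

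Next put $V:=T_{\mathcal P}\otimes T_{\mathcal P}$. Since $G_{\mathcal P^+}$ contains $G_{\mathcal P}\times G_{\mathcal P}$,

$$\|T_{\mathcal P^+}\|^2=\mathbb E_{\pi\in G_{\mathcal P^+}}\langle V,\pi V\rangle.$$

Let $\tau_S$ exchange the factors $(j,a)$ and $(j,a+N)$ for all $(j,a)\in S$. Every $\pi\in G_{\mathcal P^+}$ can be written as $\pi'\tau_S\pi''$ with $\pi',\pi''\in G_{\mathcal P}\times G_{\mathcal P}$. To see this, choose $S$ to contain as many elements of each block $B$ as $\pi$ sends from $B$ to $B+N$, and then reorder within the two halves. Both $\pi'$ and $\pi''$ fix $V$, so

$$\langle V,\pi V\rangle=\langle V,\tau_SV\rangle=\operatorname{tr}\big((M_SM_S^*)^2\big)=\|M_S\|_4^4.$$

The middle equality is the swap identity, which also underlies the product test of Harrow and Montanaro (2013). Thus $\|T_{\mathcal P^+}\|^2$ is at least the right side of (5). Taking logarithms proves the lemma. ∎

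### D.4 Iteration

Start from the configuration with $N=1$, which has $b=0$ and $w=d$. At each step, move to $\mathcal P^+$ with probability $2/3$, and to $\mathcal P^-$ with probability $1/3$. After $t$ steps, Lemma 9 and (4) give

$$\mathbb Eb\le\frac t3\ln K,\qquad \mathbb Ew\le d\Big(\frac{2\sqrt2}3\Big)^t\le d\,e^{-t/17}.$$

Take $t=\lceil17\ln(2dK)\rceil\le18\ln(2dK)$. Averaging Lemma 8 yields $-\ln\sigma^2\le6\ln(2dK)\ln K+1$, which proves the tensor inequality.

For the statement about MMD, the witness $T=\int k(\cdot,x)\,dg(x)$ is a sum of $K$ product tensors and has norm $\mathrm{MMD}_k(P,Q)$. The reproducing property gives $|\langle T,\bigotimes_jf_j\rangle|=|\int f\,dg|$ and $|f_j|\le1$. ∎

## E Proof of Theorem 5

### E.1 Level and power for a given feature

Condition on the feature. Under $P=Q$, the $z_i$ are independent and symmetric. Their second moment matrix is unchanged by sign flips, and averaging over the signs shows that $\mathbb E\hat\lambda_n$ equals its expected rank. This is at most two, so Markov's inequality gives level $\alpha$.

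In general, $|z_i|\le2$ implies $\hat\lambda_n\ge n|\bar z|^2/4$. Also $\mathbb E|\bar z-\mu|^2\le2/n$. The test therefore rejects with probability at least $1-\beta/10$ whenever

$$|\mu|\ge\big(\sqrt{8/\alpha}+\sqrt{20/\beta}\big)/\sqrt n.\tag{6}$$

### E.2 Part (a)

On one fold, choose $(\theta,b)$ to maximize $|\bar z|$ to within $n^{-1/2}$. Run (1) on another fold.

Every ME feature satisfies $f=\int_0^1\mathbf 1\{f>t\}\,dt$, and its superlevel sets are differences of nested halfspaces. By Lemma 11(ii), the expected supremum of $|\bar z-\mu|$ over these features is at most $c\sqrt{d/n}$. With probability at least $1-\beta/2$, the chosen feature thus has $|\mu|\ge\mathsf M(g)-c\beta^{-1}\sqrt{d/n}$. For $c_0$ large, (6) follows.

### E.3 A pointwise bound

The next lemma adapts the translation argument used for exponential sums by Borwein and Erdélyi (2000) and Chen and Price (2019).

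**Lemma 10.** *Let $F$ have rank at most $K$, and let $U,U'$ be independent and uniform on a ball. Then $|F(0)|\le K\,\mathbb E|F(U-U')|$.*

*Proof.* The translates of $F$ span a space of dimension at most $K$. By analyticity, $\mathbb E|f(U)|$ is a norm on this space. Take a basis $(f_l)$ as in Lemma 11(iv), and put $\tau:=\sum_l|f_l|$. Then $\mathbb E\tau(U)\le K$, and $|f(x)|\le\tau(x)\,\mathbb E|f(U)|$ for every $f$ in the space.

Applying this to $f=F(\cdot-x)$ gives $|F(0)|\le\tau(x)\,\mathbb E|F(U-x)|$. Take square roots, average over $x=U'$, and use Cauchy–Schwarz. ∎

### E.4 Part (b)

Write $P=\sum_lp_l\mathcal N(u_l,I_d)$ and $Q=\sum_lq_l\mathcal N(u_l,I_d)$. Put

$$a_l:=p_l-q_l,\qquad w_l:=p_l+q_l,\qquad\Delta:=K\sqrt{d/n}.$$

We may assume $c_0\ge1$. The hypothesis then implies $\Delta\le1$ and $n\ge d$, and Theorem 1 gives

$$\mathsf S(g)/K\ge2c_0\Delta.\tag{7}$$

In this subsection, $\lesssim$ hides constants that depend only on $\beta$. Each of the five random events used below fails with probability at most $\beta/10$.

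**The subspace** Let $n_l$ count the points from component $l$ in fold 1. Call $l$ *heavy* if $n_l\ge nw_l/2$, and define

$$m_0:=\sum_{l\text{ not heavy}}w_l,\qquad\delta:=\sum_{l\text{ heavy}}w_l|u_l^\perp|^2.$$

Chernoff's bound gives $\mathbb Em_0\le\sum_lw_le^{-nw_l/8}\le3K/n$. By Markov's inequality, $m_0\lesssim K/n$.

Write the data matrix as $Y+E$, where the rows of $Y$ are component means and $E$ is an independent standard Gaussian matrix. Let $\Pi$ project onto $W$. Let $\Pi_0$ project onto a space of the same dimension that contains all the means, and let $\Pi_Y$ project onto the column space of $Y$. Put $D:=\|Y(I-\Pi)\|_F$.

The choice of $W$ implies $\|(Y+E)(I-\Pi)\|_F^2\le\|E(I-\Pi_0)\|_F^2$. Expanding, and using $\operatorname{tr}\Pi=\operatorname{tr}\Pi_0\le K$, we get

$$D^2\le2D\|\Pi_YE\|_F+2K\|E^\top E-2nI\|_{\rm op}.$$

Hence $D^2\le4\|\Pi_YE\|_F^2+4K\|E^\top E-2nI\|_{\rm op}$. Since $\mathbb E\|\Pi_YE\|_F^2\le Kd$, Lemma 11(iii) gives $\mathbb ED^2\le cK\sqrt{nd}$. As $D^2=\sum_ln_l|u_l^\perp|^2$, Markov's inequality yields $\delta\le2D^2/n\lesssim\Delta$.

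**The random search** Condition on fold 1. Write a maximizer of $|\hat g|$ as $v^*=\xi^*+\eta^*$, with $\xi^*\in W$ and $\eta^*\in W^\perp$. Call $\xi\in W$ *good* if $|\hat g(\xi+\eta^*)|\ge\mathsf S(g)/(5K)$.

Let $U,U'$ be independent and uniform on the ball of radius $1/(4K)$ in $W$. By Lemma 7, $|v^*+U-U'|^2\le|v^*|^2+1.45$. Apply Lemma 10 on $W$ to the function $\zeta\mapsto\sum_la_le^{iu_l^\top(v^*+\zeta)}$. We obtain

$$\mathbb E|\hat g(v^*+U-U')|\ge\frac{e^{-0.725}\,\mathsf S(g)}K\ge\frac{2\,\mathsf S(g)}{5K}.$$

Since $|\hat g|\le\mathsf S(g)$, the point $\xi^*+U-U'$ is good with probability at least $1/(5K)$. It lies in the ball of radius $2K$, and its density is at most $(8K^2)^K$ times the uniform density on that ball. Each draw in step 2 is therefore good with probability at least $1/(5K(8K^2)^K)$. By the choice of $L$, some draw is good with probability at least $1-\beta/10$. Fix the first such $\xi$. It is independent of fold 2.

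**The gradient step** Define

$$A:=e^{-|\xi|^2/2}\sum_{l\text{ heavy}}a_le^{i\xi^\top u_l},\qquad
B:=e^{-|\xi|^2/2}\sum_{l\text{ heavy}}a_le^{i\xi^\top u_l}u_l^\perp.$$

Using $|e^{it}-1-it|\le t^2/2$, we find that for every $\eta\in W^\perp$,

$$\big|\hat g(\xi+\eta)-e^{-|\eta|^2/2}(A+i\eta^\top B)\big|\le m_0+\delta\lesssim\Delta.\tag{8}$$

Within a component, the noise in $W$ is independent of the noise in $W^\perp$. Without truncation, the heavy components would thus contribute exactly $B$ to $\mathbb E\hat B$. They contribute at most $2d+\delta$ to $\int|x^\perp|^2\,d(P+Q)$. On the other components we use $|h|\le\sqrt{nd}$. Consequently,

$$|\mathbb E\hat B-B|\le m_0\sqrt{nd}+\frac{2d+\delta}{\sqrt{nd}}\lesssim\Delta,\qquad
\mathbb E|\hat B-\mathbb E\hat B|^2\le\frac{2d+\delta+m_0nd}n\lesssim\Delta^2.$$

Chebyshev's inequality gives $|\hat B-B|\lesssim\Delta$.

Let $t:=\max\{|\hat g(\xi)|,|\hat g(\xi+\nu)|\}$. Applying (8) at $\eta=0$ and $\eta=\nu$ gives $|A|+|\nu^\top B|\lesssim t+\Delta$. By construction $|\nu^\top\hat B|\ge|\hat B|/\sqrt2$, so $|B|\lesssim t+\Delta$. Applying (8) at $\eta=\eta^*$, and using that $\xi$ is good, we conclude that

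$$\mathsf S(g)/K\lesssim|A|+|B|+\Delta\lesssim t+\Delta.$$

**The selection** By Hoeffding's inequality and a union bound, fold 3 estimates $\hat g$ at all $2L$ candidates with error $\lesssim\sqrt{(\ln L)/n}\lesssim\Delta$. Hence $\mathsf S(g)/K\lesssim|\hat g(\hat v)|+\Delta$. Together with (7) and $\Delta\ge n^{-1/2}$, this implies (6) when $c_0$ is large enough. The total failure probability is less than $\beta$.

### E.5 Part (c)

We use the standard second moment method. Let $P=\mathcal N(0,I_d)$ and $Q_u=\frac12\mathcal N(u,I_d)+\frac12\mathcal N(-u,I_d)$, where $u$ is uniform on $\{\pm\sqrt{t/d}\}^d$ and $0<t\le1$. Evaluating the characteristic functions at $u/|u|$ gives

$$\mathrm{TV}(P,Q_u)\ge\tfrac12e^{-1/2}(1-\cos\sqrt t)\ge t/8.$$

Let $u'$ be an independent copy of $u$. If $4nt^2<d$, then

$$1+\chi^2\big(\mathbb E_uQ_u^{\otimes4n}\,\big\|\,P^{\otimes4n}\big)=\mathbb E\cosh^{4n}(u^\top u')\le\mathbb Ee^{2n(u^\top u')^2}\le(1-4nt^2/d)^{-1/2}.$$

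The last step holds because $u^\top u'$ is sub-Gaussian with variance proxy $t^2/d$. Take $t=8c_0'\min\{1,\sqrt{d/n}\}$, with $c_0'$ small. The total variation between the two laws of the data is then less than $1-\alpha-\beta$. So every level-$\alpha$ test has power below $1-\beta$ for some $u$. ∎

## F External lemmas

**Lemma 11 (Standard facts).**

*(i) (Schur's lemma.) Let $H$ be a complex Hilbert space of dimension $m$, and let $f$ be uniform on its unit sphere. The orthogonal projection onto the symmetric subspace of $H^{\otimes r}$ equals $\binom{r+m-1}r\,\mathbb E(ff^*)^{\otimes r}$.*

*(ii) (VC inequality; Vershynin, 2018, Sec. 8.3.) Let $P_n$ be the empirical measure of $n$ independent points from a distribution $P$ on $\mathbb R^d$. Then $\mathbb E\sup_A|P_n(A)-P(A)|\le c\sqrt{d/n}$, where $A$ ranges over halfspaces.*

*(iii) (Vershynin, 2018, Sec. 4.7.) An $m\times d$ standard Gaussian matrix $E$ satisfies $\mathbb E\|E^\top E-mI\|_{\rm op}\le c(\sqrt{md}+d)$.*

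*(iv) (Auerbach's lemma.) Every finite-dimensional real or complex normed space has a basis of unit vectors whose coordinate functionals have norm one.*
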